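\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem,algorithm,algpseudocode,float}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\AV}{\mathsf{V}}
\newcommand{\AQ}{\mathsf{Q}}
\newcommand{\AQo}{\mathsf{Q}^{\circ}}
\newcommand{\Gen}{\mathsf{G}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\obj}[1]{\textnormal{\ \small$[\,#1\,]$}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Loss}{Loss}
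\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\app}{app}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Universal Consistency of Deep $V$-Learning and DQN:\\
FIFO Replay, Interleaved SGD, and the Role of the Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We prove that deep $V$-learning converges when it is run with a FIFO replay
buffer, interleaved stochastic gradient steps, a periodically copied target
network, and $\eps$-greedy actions chosen by the online network. The network
is a ReLU network of any fixed depth, trained in all layers, with one linear
head for each number of remaining steps. Under explicit hyperparameter
schedules that do not depend on the MDP, the value error averaged over training
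tends to zero on \emph{every} finite-horizon MDP with states in $[0,1]^d$,
bounded rewards, and finitely many actions. We assume no Bellman closure,
concentrability, smoothness, mixing, or optimization oracle. With exact
one-step scores, the limit is the optimal $\eps$-soft value. The same theorem
holds for DQN, whose policy loss tends to zero. Both results follow from a
nonasymptotic bound that allows the features to change during training and
requires them to approximate only the limiting value function. We then remove
the clock. With long target periods, discounted DQN remains consistent when
transitions have densities and episodes cover the reachable states. It is not
universally consistent. For every exploration rate, every discount close
enough to one, and each of these long-period schedules, we construct one
deterministic two-action MDP with bounded concentrability on which the policy
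loss infinitely often exceeds a fixed constant, although width, data, and
target period all tend to infinity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deep $V$-learning trains a state-value network on replayed transitions and acts
by one-step lookahead through a model \cite{CADRL,SARL,EBCADRL}. DQN trains an
action-value network in the same loop and needs no model \cite{mnih}. In both
algorithms the network chooses the data on which it is later trained. Each
transition is reused, the labels come from an earlier copy of the network, and
no regression problem is solved to completion.

Kolomeytsev \cite{source} bounds the finite-horizon policy loss of deep
$V$-learning by six residuals. Under Bellman closure and concentrability, that
work proves consistency of an idealized procedure that draws fresh samples from
a reset law and calls an approximate empirical risk minimizer. For the
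algorithm with FIFO replay and SGD it gives a criterion: the loss vanishes if
the residuals do \cite[\S6.3]{source}. Whether this algorithm converges is left
open. The guarantees for DQN that we know of also idealize the algorithm or
restrict the MDP (Section~\ref{subsec:related}).

We pose the question as Stone \cite{stone} did for regression. Is there a
choice of hyperparameters, independent of the MDP, under which the algorithm
converges on every MDP? The answer depends on whether the network has a
\emph{clock}, by which we mean a separate output head for each number of
remaining steps.

\subsection{Algorithms and analysis}

We study three instances of one training loop: clocked deep $V$-learning $\AV$,
clocked DQN $\AQ$, and clock-free discounted DQN $\AQo$. Each statement is
tagged with the instances that it covers, and $\Gen$ stands for all three.

\paragraph{Main results.}
\begin{enumerate}[label=\textnormal{(C\arabic*)},leftmargin=3.1em,itemsep=2pt]
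\item \emph{A bound for the replay algorithm itself.}
For $\AV$ and $\AQ$, we bound the policy loss in terms of the hyperparameters,
the speed at which the features move, and their error in approximating a single
function (Theorem~\ref{thm:bound}). Labels may be formed at sampling time or at
storage time. The target period may be a single step.
\item \emph{Universal consistency with a clock.}
For ReLU networks trained by plain SGD in all layers, this bound vanishes on
every MDP (Theorem~\ref{thm:universal}). Thus $\AQ$ learns an optimal policy,
and $\AV$ learns a policy at least as good as the best $\eps$-soft policy.
\item \emph{Transition noise can replace the clock.}
If transitions have densities, then $\AQo$ with long target periods is
consistent, up to the effect of cutting episodes
(Theorem~\ref{thm:density}). The densities need not be bounded or continuous.
\item \emph{Failure without clock or noise.}
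For discounts near one, every schedule covered by (C3) fails on some
deterministic MDP with bounded concentrability (Theorem~\ref{thm:lower}). The
MDP stays fixed as the network and the sample grow.
\end{enumerate}

\section{Model and algorithm}\label{sec:model}

\noindent\textbf{Standing assumptions.}
The physical state space is a Borel subset of $[0,1]^d$. There are $A<\infty$
actions, $0<\gamma<1$, and rewards are scaled so that $|r|\le1-\gamma$. The
initial law $\mu$ and the reward--successor kernel are measurable and otherwise
arbitrary. There is an absorbing terminal state $\dagger$ at which all rewards,
features, and values vanish. Data come in episodes of $H$ steps started from
$\mu$. An episode that ends early is padded with transitions at $\dagger$,
which contribute zero gradient.

For $\AV$ and $\AQ$, a state $s$ consists of a position $p(s)\in[0,1]^d$ and the
number $h\in\{1,\dots,H\}$ of remaining steps, called its level. Episodes start
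at level $H$. Each transition lowers the level by one or terminates, and level
one always terminates. For $\AQo$, a state is a position and the objective has
infinite horizon. Episodes are merely cut after $H$ steps, so the last label
still bootstraps. Write
\[
Q_V(s,a):=\E[r+\gamma V(s')\mid s,a],\qquad
\Tcal V:=\max_aQ_V(\cdot,a),\qquad
\Tcal^\pi V:=\sum_a\pi(a\mid\cdot)Q_V(\cdot,a).
\]
Let $J(\pi):=\int V^\pi d\mu$, and let $J^\star,V^\star,Q^\star$ be the optimal
values.

\subsection{Training loop}

A network input $x$ is a state for $\AV$ and a state--action pair otherwise.
At step $t$ the network has a trunk $\psi_t:[0,1]^d\to\R^m$ and one linear head
per level ($\AV$), per level and action ($\AQ$), or per action ($\AQo$). Stack
the heads in a vector $w_t$. Let $\Psi_t(x)$ contain $\psi_t(p(s))$ in the block
of the head of $x$ and zeros elsewhere. The output is
$f_t(x):=\ip{w_t}{\Psi_t(x)}$.

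Let $\clip$ be the projection onto $[-1,1]$. For DQN, put
$V_t:=\max_a\clip f_t(\cdot,a)$ and let $\pi_t$ select a maximizer. For $\AV$,
put $V_t:=\clip f_t$ and let $\pi_t$ be a Markov policy, chosen measurably from
the past, with
\begin{equation}\label{eq:selector}
\Tcal V_t-\Tcal^{\pi_t}V_t\le\sigma .
\end{equation}
Exact lookahead has $\sigma=0$. A model or Monte Carlo score whose largest error
over actions has mean at most $\sigma/2$ also satisfies \eqref{eq:selector}.
For DQN set $\sigma:=0$.

\begin{algorithm}[H]\small
\caption{Value learning with FIFO replay and interleaved SGD.}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} step size $\eta$, capacity $B$, gradient steps per
episode $g$, target period $U$, length $T$, exploration rate $\eps\in(0,1]$
\State Set $w_0=0$ and $\widehat V=0$; fill the buffer with $B$ episodes of
$(1-\eps)\pi_0+\eps\,\mathrm{unif}$
\For{$t=0,\dots,T-1$}
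\State If $U$ divides $t$, copy $\widehat V\leftarrow V_t$
\State If $g$ divides $t$, store one episode of
$(1-\eps)\pi_t+\eps\,\mathrm{unif}$ and evict the oldest episode
\State Draw a minibatch of any fixed size uniformly from the stored transitions,
with labels $y=r+\gamma\widehat V(s')$
\State $w_{t+1}\leftarrow w_t-\eta\widehat D_t$, where $\widehat D_t$ is the
minibatch mean of $(f_t(x)-y)\Psi_t(x)$; update the trunk
\EndFor
\end{algorithmic}
\end{algorithm}

For $\AV$ and $\AQ$, a label may use the current $\widehat V$ (\textsc{sample})
or the one in force when its transition was stored (\textsc{store}). These are
the two observed-successor conventions of \cite{source}. The instance $\AQo$
uses \textsc{sample}. In all cases $|y|\le1$. We assume that $g$ divides $U$,
that $U$ divides $T$, and that $U\le gB$, so a target period is no longer than
one turnover of the buffer. The choice $U=g=1$ removes the target network. Put
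\[
N:=T/g,\qquad K:=T/U\ge N/B,\qquad \Theta:=\eta T,\qquad
\Loss:=\frac1T\sum_{t<T}\E\bigl[J^\star-J(\pi_t)\bigr].
\]
Thus $\Loss$ is the expected loss of the greedy policy at a uniformly random
step. The intervals $[jg,(j+1)g)$ are \emph{rounds}, the intervals
$[kU,(k+1)U)$ are \emph{periods}, and $k(t):=\lfloor t/U\rfloor$. Let $\Fcal_t$
be the history just before the minibatch of step $t$ is drawn.

The labels of $\AV$ average over exploratory actions. Its natural limit is
therefore the optimal $\eps$-soft value $V^\eps$, defined level by level by
\begin{equation}\label{eq:soft}
V^\eps=(1-\eps)\Tcal V^\eps+\eps\Tcal^{\mathrm{unif}}V^\eps .
\end{equation}
Since $0\le\Tcal V^\eps-V^\eps\le2\eps$, induction on the level gives
$0\le V^\star-V^\eps\le2H\eps$. Put $q^\star:=V^\eps$ for $\AV$ and
$q^\star:=Q^\star$ for DQN.

\subsection{Networks and schedules}

Section~\ref{sec:replay} allows any trunk and any trunk optimizer with the
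following properties.

\begin{assumption}[Bounded features of bounded speed\obj{\Gen}]\label{ass:trunk}
The trunk $\psi_t$ is determined by the history before step $t$. For constants
$G\ge1$ and $\kappa\ge0$, every $\psi_t$ is $G$-Lipschitz,
$|\psi_t|\le G$, and $|\psi_{t+1}-\psi_t|\le\eta\kappa$ pointwise in Euclidean
norm. Also $\eta G^2\le1$.
\end{assumption}

The asymptotic results concern the following network, for which we prove this
assumption.

\begin{definition}[ReLU trunk and admissible schedules\obj{\Gen}]\label{def:relu}
The \emph{ReLU trunk} of depth $L\ge1$ and width $m$ is $\psi=\psi^{(L)}$, where
\[
\psi^{(0)}(p)=(p,1),\qquad
\psi^{(l)}=m^{-1/2}\relu(\mathbf W_l\psi^{(l-1)}).
\]
The entries of the $\mathbf W_l$ start as independent $N(0,2)$ variables. At
each step, every $\mathbf W_l$ takes a gradient step of size at most $\eta$ on
the minibatch mean of $(f_t(x)-y)^2/2$. A \emph{schedule} is a sequence of
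hyperparameters indexed by $n$. It is \emph{admissible} if, as $n\to\infty$,
\begin{equation}\label{eq:admissible}
\Theta\to\infty,\qquad B/N\to0,\qquad
\Theta^2\bigl(\eta+B^{-1/(d+2)}\bigr)\to0,\qquad \Theta^4/m\to0 .
\end{equation}
It has \emph{long periods} if also $\eta U\to\infty$.
\end{definition}

For example, take $g=1$, $B=m=n$, $T=n\lceil\log n\rceil$, and
$\eta=(\log n)/n$. This schedule is admissible with $U=1$, and it is admissible
with long periods when $U=n$. There is no upper bound on the width.

\section{Replay analysis and policy-loss propagation}\label{sec:replay}

Throughout this section Assumption~\ref{ass:trunk} holds, and $C$ denotes a
constant that depends only on $(d,A,H,\eps,G)$. Fix an integer $W\in[U,T]$,
which is used only in the analysis, and suppose that
\begin{equation}\label{eq:err}
\tau:=\eta W\ge1,\qquad
\err:=\Theta\tau\bigl(\eta+B^{-1/(d+2)}\bigr)+\Theta\tau^2\kappa^2\le1 .
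\end{equation}

\subsection{Coverage and replay bias}

Let $\rho^\pi$ be the law of the input at a uniformly random step of an episode
of $\pi$, restricted to nonterminal inputs. Put $\nu:=\rho^{\mathrm{unif}}$ and
write $\|\cdot\|$ for the $L^2(\nu)$ norm. Let $\beta_i$ be the behavior policy
of episode $i$, and put $\rho_i:=\rho^{\beta_i}$. Each action probability of
$\beta_i$ lies in $[\eps/A,1]$, so
\begin{equation}\label{eq:coverage}
\eps^H\nu\le\rho_i\le A^H\nu .
\end{equation}
The upper bound holds for every policy.

\begin{lemma}[Growth of the heads\obj{\Gen}]\label{lem:norm}
For $t\le T$ we have $|w_t|\le\sqrt\Theta$. Hence $|f_t|\le G\sqrt\Theta$ and
$|\widehat D_t|\le C\sqrt\Theta$.
\end{lemma}

\begin{proof}
Because $\eta G^2\le1$, the increment $|w_{t+1}|^2-|w_t|^2$ is at most $\eta$
times the minibatch mean of $(f_t-y)^2-2(f_t-y)f_t=y^2-f_t^2\le1$.
\end{proof}

Let $I_t$ be the deterministic set of indices of the episodes stored at step
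$t$. Let $I^k$ be the union of the $I_t$ over period $k$, so $|I^k|\le2B$.
During period $k$, all labels of episode $i$ use one target $\widehat V$. Their
population response is $\bar y_{k,i}:=\Tcal^{\beta_i}\widehat V$ for $\AV$ and
$\bar y_{k,i}:=Q_{\widehat V}$ for DQN. With $k=k(t)$, define
\[
\Lcal_t(f):=\frac1{2B}\sum_{i\in I_t}\int(f-\bar y_{k,i})^2d\rho_i,\qquad
D_t:=\frac1B\sum_{i\in I_t}\int(f_t-\bar y_{k,i})\Psi_t\,d\rho_i .
\]
Thus $D_t$ is the gradient of $w\mapsto\Lcal_t(\ip{w}{\Psi_t})$ at $w_t$. The
minibatch gradient is biased for $D_t$, because the network has already been
trained on the stored outcomes.

\begin{lemma}[Bias from reusing adaptive data\obj{\Gen}]\label{lem:bias}
The bias $\xi_t:=\E[\widehat D_t\mid\Fcal_t]-D_t$ satisfies
$\E|\xi_t|^2\le C\Theta B^{-2/(d+2)}$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the class of functions that vanish at $\dagger$ and, on each
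head, are bounded by $G$ and $G$-Lipschitz in the position. It has a
supremum-norm $\delta$-net of size $\exp(C\delta^{-d})$ \cite{kolmogorov}.
Fix $(f,\hat f,v)\in\mathcal G^3$. Let $X_i$ be the mean of
$(\sqrt\Theta f(x)-y)v(x)$ over episode $i$, minus its conditional expectation
given the history before that episode. Here $y$ is formed from the target
network $\sqrt\Theta\hat f$ under \textsc{sample}, and is the stored label under
\textsc{store}. The $X_i$ are martingale differences. They are bounded by
$C\sqrt\Theta$ and are $C\sqrt\Theta$-Lipschitz in $(f,\hat f,v)$. Azuma's
inequality and a union bound over the net give
\[
\E\sup_{\mathcal G^3}\Bigl|\frac1B\sum_{i\in I_t}X_i\Bigr|^2
\le C\Theta\bigl(\delta^2+\delta^{-d}/B\bigr).
\]
Every network of the run lies in $\sqrt\Theta\,\mathcal G$, and
$\ip{u}{\Psi_t}\in\mathcal G$ for every unit vector $u$. Therefore
$\ip{u}{\xi_t}$ is one of the averages inside the supremum. Take
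$\delta=B^{-1/(d+2)}$.
\end{proof}

\subsection{Snapshots and tracking}\label{subsec:tracking}

Distinct heads occupy disjoint coordinates. We may therefore restrict every
function, integral, and vector in this subsection to the heads of one level.
Lemmas~\ref{lem:norm} and~\ref{lem:bias} survive this projection, and the proofs
below are unchanged. For a function $q$ with $|q|\le1$, define the label error
\[
\lab_k(q):=\frac1B\sum_{i\in I^k}\|\bar y_{k,i}-q\|^2\le8 .
\]
By \eqref{eq:coverage}, for $t$ in period $k$ and every $f$,
\begin{equation}\label{eq:compare}
\|f-q\|^2\le C\bigl(\Lcal_t(f)+\lab_k(q)\bigr),\qquad
\Lcal_t(f)\le C\bigl(\|f-q\|^2+\lab_k(q)\bigr).
\end{equation}

A regret argument controls the error at a typical step. The algorithm, however,
acts with the last network of a round and copies the last network of a period.
The next lemma shows that these networks are not much worse than typical ones,
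because the buffer turns over at most once per period.

\begin{lemma}[Acting and target snapshots\obj{\Gen}]\label{lem:snapshot}
Let $[t_0,t_1)$ be period $k$ or a round within it. For every random function
$q$ with $|q|\le1$,
\[
\E\|f_{t_1}-q\|^2\le C\Bigl(\frac1{t_1-t_0}\sum_{t=t_0}^{t_1-1}\E\|f_t-q\|^2
+\E\lab_k(q)+\err\Bigr).
\]
\end{lemma}

\begin{proof}
Put $f_t^+:=\ip{w_{t+1}}{\Psi_t}$. The quadratic
$w\mapsto\Lcal_t(\ip{w}{\Psi_t})$ has Hessian at most $G^2$, so
\[
\E[\Lcal_t(f_t^+)\mid\Fcal_t]
\le\Lcal_t(f_t)-\eta\ip{D_t}{D_t+\xi_t}+C\eta^2\Theta
\le\Lcal_t(f_t)+\eta|\xi_t|^2/4+C\eta^2\Theta .
\]
Also $|f_{t+1}-f_t^+|\le\sqrt\Theta\,\eta\kappa$. Lemma~\ref{lem:bias}, the
bound $\eta U\le\tau$, and $(a+b)^2\le(1+1/U)a^2+(1+U)b^2$ now give
\begin{equation}\label{eq:descent}
\E\Lcal_t(f_{t+1})\le(1+1/U)\,\E\Lcal_t(f_t)+C\err/U .
\end{equation}
Within a round the functional $\Lcal_t$ does not change. Iterating
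\eqref{eq:descent} at most $U$ times yields
$\E\Lcal_{t_1-1}(f_{t_1})\le3\E\Lcal_t(f_t)+C\err$ for each $t$ in the round.
Averaging over $t$ and using \eqref{eq:compare} proves the claim for a round.

Within a period, the functional changes at steps $t'$ where some episode $i$
enters. Eviction removes a nonnegative term, so
\[
\Lcal_{t'}(f_{t'})\le\Lcal_{t'-1}(f_{t'})
+\frac CB\bigl(\|f_{t'}-q\|^2+\|\bar y_{k,i}-q\|^2\bigr).
\]
Each such $t'$ is the end of a round, and the period has $U/g\le B$ rounds. By
the claim for rounds, the expected sum of these jumps is bounded by the
right-hand side of the lemma. Iterate \eqref{eq:descent} with the jumps
included, and conclude as before.
\end{proof}

The heads are never reset, and the best head vector changes with the features.
The next lemma handles both facts by showing that the heads move a distance of
order $\sqrt\tau$, rather than $\tau$, in $W$ steps.

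\begin{lemma}[Tracking with moving features\obj{\Gen}]\label{lem:tracking}
Let $|q_k|\le1$. Suppose either that all $q_k$ equal one deterministic function,
or that $W=U$ and $q_k$ is $\Fcal_{kU}$-measurable. For $0<R\le\sqrt\tau$, put
\begin{equation}\label{eq:app}
\app_R:=\max_{t<T}\ \E\min_{|u|\le R}\|\ip{u}{\Psi_t}-q_{k(t)}\|^2 .
\end{equation}
Then
\[
\frac1T\sum_{t<T}\E\|f_t-q_{k(t)}\|^2
\le C\Bigl(\app_R+\frac1K\sum_{k<K}\E\lab_k(q_k)+\frac R{\sqrt\tau}+\err\Bigr).
\]
\end{lemma}

\begin{proof}
Let $u$ be $\Fcal_{t'}$-measurable with $|u|\le\sqrt\Theta$, and let $t'<t''$.
Convexity gives $\ip{D_t}{w_t-u}\ge\Lcal_t(f_t)-\Lcal_t(\ip{u}{\Psi_t})$.
Expanding $|w_{t+1}-u|^2$ and using Lemmas~\ref{lem:norm} and~\ref{lem:bias},
we get
\begin{equation}\label{eq:regret}
2\eta\sum_{t=t'}^{t''-1}\E\bigl[\Lcal_t(f_t)-\Lcal_t(\ip{u}{\Psi_t})\bigr]
\le\E|w_{t'}-u|^2-\E|w_{t''}-u|^2+C\eta(t''-t')\err .
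\end{equation}
With $u=0$ on $[0,T)$, this and \eqref{eq:compare} show that
$\sum_{t<T}\E\|f_t\|^2\le CT$.

We next cut $[0,T)$ into windows $[t_j,t_{j+1})$ of length at most $W$, on each
of which $q_{k(t)}$ is constant, such that
\begin{equation}\label{eq:starts}
\sum_j\bigl(1+\E\|f_{t_j}\|^2\bigr)\le CT/W .
\end{equation}
In the first case, start windows at $0$ and along the residue class modulo $W$
with the smallest sum of $\E\|f_t\|^2$. In the second case, use the periods and
apply Lemma~\ref{lem:snapshot} with $q=0$.

On window $j$, every $u$ with $|u|\le\sqrt\Theta$ satisfies
$\ip{u}{\Psi_t-\Psi_{t_j}}^2\le\Theta\tau^2\kappa^2\le\err$. Apply
\eqref{eq:regret} there with $u=w_{t_j}$ and drop $\Lcal_t(f_t)\ge0$. By
\eqref{eq:compare},
\begin{equation}\label{eq:move}
\E|w_{t_{j+1}}-w_{t_j}|^2\le C\tau\bigl(1+\E\|f_{t_j}\|^2\bigr).
\end{equation}
Now apply \eqref{eq:regret} with $u=u_j$, the least-norm minimizer in
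\eqref{eq:app} at time $t_j$, and sum over $j$. Since $w_0=0$,
\[
\sum_j\bigl(|w_{t_j}-u_j|^2-|w_{t_{j+1}}-u_j|^2\bigr)
=-|w_T|^2+2\sum_j\ip{u_j}{w_{t_{j+1}}-w_{t_j}} .
\]
By \eqref{eq:starts} and \eqref{eq:move}, its expectation is at most
$CR\sqrt\tau\,T/W=C\Theta R/\sqrt\tau$. Moreover,
$\E\Lcal_t(\ip{u_j}{\Psi_t})\le C(\app_R+\err+\E\lab_k(q_k))$ for $k=k(t)$.
Divide by $2\Theta$ and use \eqref{eq:compare}.
\end{proof}

\subsection{Finite-horizon policy-loss bound}

\begin{theorem}[Policy loss under FIFO replay and SGD\obj{\AV,\AQ}]\label{thm:bound}
Assume Assumption~\ref{ass:trunk} and \eqref{eq:err}, with either label
convention. Let $0<R\le\sqrt\tau$, define $\app_R$ by \eqref{eq:app} with
$q_k=q^\star$, and put
\[
\Delta:=\app_R+\frac R{\sqrt\tau}+\err+\frac BN+\sigma^2 .
\]
Then $T^{-1}\sum_{t<T}\E\|f_t-q^\star\|^2\le C\Delta$, and
\[
\Loss\le C\sqrt\Delta\quad\text{for }\AQ,\qquad
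\Loss\le C\sqrt\Delta+\int(V^\star-V^\eps)\,d\mu\quad\text{for }\AV .
\]
\end{theorem}

\begin{proof}
Let $\|\cdot\|_h$ be the norm restricted to level $h$, with $\|\cdot\|_0:=0$.
Let $E_h$ be the sum of three averages of $\E\|f_t-q^\star\|_h^2$: over all
steps, over the first steps of rounds, and over the first steps of periods. Let
$b_h$ be the average over $k$ of $\E\lab_k(q^\star)$ at level $h$. Apply
Lemmas~\ref{lem:tracking} and~\ref{lem:snapshot} at level $h$. The snapshot at
$t=0$ contributes at most $2/K\le2B/N$, so
\begin{equation}\label{eq:level}
E_h\le C(b_h+\Delta).
\end{equation}

We now bound $b_h$ by the errors one level below. Put $v^\star:=V^\eps$ for
$\AV$, $v^\star:=V^\star$ for $\AQ$, and
\[
e_t(s):=\max_a\E\bigl[\,|V_t(s')-v^\star(s')|\bigm|s,a\bigr].
\]
The uniform policy carries level $h$ of $\nu$ to level $h-1$, so
$\|e_t\|_h\le A\|f_t-q^\star\|_{h-1}$. Suppose that episode $i$ was played by
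$\pi_t$ and is labeled by $V_{t'}$. For $\AQ$,
$|\bar y_{k,i}-Q^\star|\le e_{t'}$. For $\AV$, \eqref{eq:selector} gives
\begin{equation}\label{eq:greedy}
0\le\Tcal V^\eps-\Tcal^{\pi_t}V^\eps\le2e_t+\sigma ,
\end{equation}
and the exploration terms cancel against \eqref{eq:soft}:
\[
\bar y_{k,i}-V^\eps=(\Tcal^{\beta_i}V_{t'}-\Tcal^{\beta_i}V^\eps)
-(1-\eps)(\Tcal V^\eps-\Tcal^{\pi_t}V^\eps).
\]
In both cases,
\[
\|\bar y_{k,i}-q^\star\|_h^2
\le C\bigl(\|f_{t'}-q^\star\|_{h-1}^2+\|f_t-q^\star\|_{h-1}^2+\sigma^2\bigr).
\]
An episode belongs to at most $gB/U+2\le3gB/U$ of the sets $I^k$. Hence
$(KB)^{-1}\sum_k\sum_{i\in I^k}z_i\le3N^{-1}\sum_iz_i$ for all $z_i\ge0$. Apply
this to the error of the acting network and, under \textsc{store}, to that of
the labeling network. The $B$ initial episodes contribute at most $CB/N$, and
each period supplies the same number of later episodes. Under \textsc{sample},
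$t'=kU$ and we use $|I^k|\le2B$ instead. It follows that
$b_h\le C(E_{h-1}+\Delta)$. Since $E_0=0$, induction with \eqref{eq:level} gives
$E_h\le C\Delta$ at every level.

For any bounded $v$ vanishing at $\dagger$, telescoping gives
\begin{equation}\label{eq:pdl}
\int v\,d\mu-J(\pi)=\E^\pi\sum_{j\ge0}\gamma^j(v-\Tcal^\pi v)(s_j).
\end{equation}
Take $v=v^\star$ and $\pi=\pi_t$. For $\AQ$, the summand is at most
$2\max_a|f_t-Q^\star|(s_j,a)$. For $\AV$, it is at most $2e_t(s_j)+\sigma$, by
\eqref{eq:greedy} and $V^\eps\le\Tcal V^\eps$. The upper bound in
\eqref{eq:coverage} and Cauchy--Schwarz finish the proof.
\end{proof}

\begin{remark}[What the features must do]
The features need to approximate only $q^\star$, and not the Bellman image of
any iterate. They also need not stay near their initial values. The term
$\Theta\tau^2\kappa^2$ can vanish while their total path length $\Theta\kappa$
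diverges, provided that $\Theta/\tau^2\to\infty$.
\end{remark}

\section{ReLU networks and consistency}\label{sec:relu}

Define kernels by $\kk_0(p,p'):=\ip{p}{p'}+1$ and
$\kk_l(p,p'):=2\E[\relu(u_p)\relu(u_{p'})]$, where $u$ is a centered Gaussian
process with covariance $\kk_{l-1}$. Let $\mathcal E$ be the event that all
initial $\mathbf W_l$ have operator norm at most $5\sqrt m$. The next lemma
collects facts of a standard kind \cite{chosaul,daniely}.

\begin{lemma}[Features of the ReLU trunk\obj{\Gen}]\label{lem:relu}
Along an admissible schedule, $\Prob(\mathcal E)\to1$ and the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em,nosep]
\item On $\mathcal E$ and for large $n$, Assumption~\ref{ass:trunk} holds with
$G=6^L\sqrt{d+1}$ and $\kappa=C\Theta/m$, where $C=C(d,L)$.
\item The kernel $\kk_L-2^{1-L}\kk_1$ is positive semidefinite, and
\[
\sup_{p,p'}\Prob\bigl(|\ip{\psi_0(p)}{\psi_0(p')}-\kk_L(p,p')|>\Theta^{-2}\bigr)\to0 .
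\]
\item For every fixed MDP and every relatively compact
$\mathcal C\subset L^2(\nu)$,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\ \E\Bigl[\mathbf1_{\mathcal E}\,
\max_{t\le T}\,\sup_{q\in\mathcal C}\,\min_{|u|\le R}\|\ip{u}{\Psi_t}-q\|^2\Bigr]=0 .
\]
\end{enumerate}
\end{lemma}

\noindent\emph{Proof:} See Appendix~\ref{app:proofs}.

\subsection{Universal consistency with a clock}

\begin{theorem}[Universal consistency\obj{\AV,\AQ}]\label{thm:universal}
Use the ReLU trunk of any fixed depth, any admissible schedule, any fixed
$\eps\in(0,1]$, and either label convention. For $\AV$, suppose that
$\sigma\to0$. Then, on every MDP satisfying the standing assumptions,
\[
\frac1T\sum_{t<T}\E\|\clip f_t-q^\star\|^2\longrightarrow0 .
\]
For $\AQ$, $\Loss\to0$. For $\AV$,
$\limsup\Loss\le\int(V^\star-V^\eps)\,d\mu\le2H\eps$.
\end{theorem}

\begin{proof}
Condition on an initialization in $\mathcal E$ and apply
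Theorem~\ref{thm:bound} with $W=T$. By \eqref{eq:admissible} and
Lemma~\ref{lem:relu}(i),
\[
\err\le\Theta^2\bigl(\eta+B^{-1/(d+2)}\bigr)+C\Theta^5/m^2\longrightarrow0 .
\]
Average over the initialization, let $n\to\infty$, and then let $R\to\infty$,
using Lemma~\ref{lem:relu}(iii) with $\mathcal C=\{q^\star\}$. Clipped errors
and policy losses are bounded, so the complement of $\mathcal E$ contributes
$o(1)$.
\end{proof}

Admissibility does not involve $\eps$. A diagonal argument therefore gives
$\Loss\to0$ for $\AV$ when $\eps$ decreases slowly enough with $n$, at a speed
that may depend on the MDP.

\subsection{Consistency without a clock under transition noise}

Let $\nu_j$ be the law of $(s_j,a_j)$ under the uniform policy, restricted to
nonterminal inputs. Thus $\nu=H^{-1}\sum_{j<H}\nu_j$.

\begin{theorem}[Transition densities suffice\obj{\AQo}]\label{thm:density}
Suppose that all successor laws are absolutely continuous with respect to one
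$\sigma$-finite measure. Use the ReLU trunk and an admissible schedule with long
periods. Then $\limsup\Loss\le(4H+2)\gamma^H$. If also $\nu_j\ll\nu$ for every
$j$, then $\Loss\to0$.
\end{theorem}

\begin{proof}
The set $\mathcal C:=\{Q_V:|V|\le1\}$ is relatively compact in $L^2(\nu)$.
Indeed, any sequence of such functions $V$ has a subsequence that converges
weak-$*$ in $L^\infty$ of the dominating measure. Along it, $Q_V$ converges
pointwise and boundedly.

Write $\mathcal BQ:=Q_{\max_aQ(\cdot,a)}$ and $Q_k:=\clip f_{kU}$, and take
$q_k:=\mathcal BQ_k\in\mathcal C$. Then $\lab_k(q_k)=0$. Apply
Lemmas~\ref{lem:tracking} and~\ref{lem:snapshot} with $W=U$, together with
Lemma~\ref{lem:relu}, as in the preceding proof. Let $t$ be a uniformly random
step and $k=k(t)$. Since $K\to\infty$, for each fixed $i\ge0$ the functions
\[
\clip f_t-\mathcal BQ_k\qquad\text{and}\qquad Q_{k-i}-\mathcal BQ_{k-i-1}
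\]
tend to zero in expected $L^1(\nu)$ norm. Here $Q_k:=0$ for negative $k$. These
functions are bounded, so the same holds for every $\nu_j\ll\nu$. Also
\[
\|\mathcal BQ-\mathcal BQ'\|_{L^1(\nu_j)}\le A\|Q-Q'\|_{L^1(\nu_{j+1})} .
\]
If $\nu_j,\dots,\nu_{j+l-1}\ll\nu$, telescoping shows that
$\clip f_t-\mathcal B^lQ_{k-l+1}$ tends to zero in expected $L^1(\nu_j)$ norm.
As $|\mathcal B^lQ_{k-l+1}-Q^\star|\le2\gamma^l$, so does
$(|\clip f_t-Q^\star|-2\gamma^l)_+$.

Use \eqref{eq:pdl} with $v=V^\star$. The law of $s_j$ under any policy is at
most $A^j$ times its law under the uniform policy. Hence the expected $j$th term
has upper limit at most $4\gamma^{j+l}$. For $j<H$ take $l=H-j$. The terms with
$j\ge H$ sum to $\gamma^H\E^{\pi_t}(V^\star-V^{\pi_t})(s_H)\le2\gamma^H$. This
proves the first claim. If all $\nu_j\ll\nu$, the last step is valid with any
integer in place of $H$.
\end{proof}

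\section{Failure without a clock}\label{sec:lower}

A finite MDP satisfies the density hypothesis of Theorem~\ref{thm:density}.
When its reachable states are covered, a sufficiently wide network with
sufficiently long periods solves it. The next theorem shows that this reasoning
does not extend to infinite state spaces.

\begin{theorem}[No long-period schedule is universally consistent\obj{\AQo}]\label{thm:lower}
Let $d=1$ and $A=2$. For every $\eps\in(0,1]$ there is $\gamma_0<1$ such that,
for every $\gamma\in(\gamma_0,1)$, some $c_\star=c_\star(\eps,\gamma)>0$ has the
following property. For every $H\ge2$, every depth of the ReLU trunk, and every
admissible schedule with long periods, there is an MDP on which
\[
\limsup_{n\to\infty}\Loss\ge c_\star .
\]
Its state space is compact, and its rewards and transitions are deterministic
and continuous. The state--action law of any policy after any positive number of
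steps has density at most $C(\eps)$ with respect to every replay law. In
particular, $\nu_j\ll\nu$ for all $j$.
\end{theorem}

The construction has one spatial scale for each member of a subsequence of the
schedule. At the relevant scale, the network can fit a line through three nearby
points but has no time to learn curvature. The fitted line overshoots, and the
maximum over actions passes the overshoot along a chain of such triples.

\subsection{Product MDPs}

A \emph{digit} with $\Lambda$ stages is the set
$Z=(\mathbb Z/\Lambda\mathbb Z)\times\{1,2\}\times\{0,1,2\}$. Its point
$(\ell,i,z)$ belongs to stage $\ell$. It is an \emph{anchor} if $z=0$ and a
\emph{high point} if $z=2$. Give the anchors of stage $\ell$ a weight
$M_\ell\ge1$, give all other points weight one, and normalize. For
$a\in\{1,2\}$, let $F_a$ fix the anchors, and for $z\in\{1,2\}$ put
\begin{equation}\label{eq:maps}
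F_a(\ell,i,z):=\begin{cases}(\ell-1,z,2),&i=a,\\(\ell-1,z,1),&i\ne a.\end{cases}
\end{equation}
Each $F_a$ is a weight-preserving bijection.

A \emph{product MDP} is specified by digits $Z_1,Z_2,\dots$, numbers $r_j>0$
with $\sum_jr_j\le(1-\gamma)^2/2$, and a continuous injection of
$\{0,1\}\times\Omega$ into $[0,1]$, where $\Omega:=\prod_jZ_j$. Let $\pp$ be the
product law on $\Omega$, and let $F_a$ act on all digits at once. The initial
state is $(0,\omega)$ with $\omega\sim\pp$. There, action $1$ pays $1-\gamma$
and terminates, while action $2$ pays zero and leads to $(1,\omega)$. At
$(1,\omega)$, action $a$ leads to $(1,F_a\omega)$ and pays
\[
\sum_jr_j\mathbf1\{\omega_j\text{ is not an anchor}\}.
\]
Thus $V^\star(1,\omega)\le(1-\gamma)/2$, and choosing action $2$ at the start
loses at least $(1-\gamma)/2$.

\begin{lemma}[Coverage in product MDPs\obj{\AQo}]\label{lem:product}
On $\{1\}\times\Omega$, the state law of every policy at every step is at most
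$24\pp$. There is $\varpi=\varpi(\eps)$ such that, for $H\ge2$, every
$\eps$-greedy policy $\beta$ satisfies
$\varpi^{-1}\pp\le\rho^\beta(\cdot,a)\le\varpi\pp$ there, for both actions.
\end{lemma}

\begin{proof}
Let $\mathcal R_t$ be the set of compositions of $t$ maps $F_a$. Its members
preserve $\pp$. Each fixes the anchors, lowers the stage of all other points by
$t$, and applies one permutation to the four pairs $(i,z)\in\{1,2\}^2$, the same
in all digits. Hence $|\mathcal R_t|\le24$, which gives the upper bounds.

The sequence $|\mathcal R_t|$ is nondecreasing and does not depend on the
digits. It reaches its maximum at some absolute $t_0$. For $t\ge t_0$ and
$F\in\mathcal R_{t-t_0}$, counting gives $\mathcal R_{t_0}F=\mathcal R_t$.
Whatever the earlier actions were, some choice of the last $\min\{t,t_0\}$
actions therefore makes the composition equal to $F_1^t$. Each action has
probability at least $\eps/2$. Including the first and the current action, we
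may take $\varpi=\max\{24,\,2(2/\eps)^{t_0+2}\}$.
\end{proof}

\subsection{The fit at one scale}\label{subsec:fit}

Fix $j$, the first $j$ digits, and $r_1,\dots,r_j$. Truncation to these digits
maps states to the finite set $X:=\{0,1\}\times Z_1\times\dots\times Z_j$ and
commutes with the dynamics. Partition $X$ into \emph{clusters}, each of which is
a singleton or a \emph{triple} $\{(1,\omega_{<j},(\ell,i,z)):z=0,1,2\}$. Give
the clusters $\Gamma$ distinct base points $p_\Gamma\in(0,1)$, and give the
triples distinct exponents $e_\Gamma\in(1/3,1/2)$. None of these choices depends
on $n$. The \emph{nominal position} of $x\in\Gamma$ is
\[
p_x:=p_\Gamma\ \text{ for a singleton},\qquad
p_x:=p_\Gamma+z\delta_\Gamma\ \text{ for a triple},\qquad
\delta_\Gamma:=\Theta^{-e_\Gamma}.
\]
A product MDP with these first $j$ digits and rewards is \emph{$n$-compatible}
if, for the $n$th value of $\Theta$, we have $\sum_{i>j}r_i\le\Theta^{-2}$ and
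every state lies within $\Theta^{-2}$ of the nominal position of its truncation.

Let $\widetilde V_k(x)$ be the target $V_{kU}$ evaluated at $p_x$. Let
$Y_k(x,a)$ be the reward with the digits beyond $j$ omitted, plus $\gamma$ times
$\widetilde V_k$ at the successor of $x$. Let $d_t(x,a)$ be the mass that the
replay law $B^{-1}\sum_{i\in I_t}\rho_i$ gives to action $a$ and the states with
truncation $x$.

\begin{lemma}[The network fits a line on each triple\obj{\AQo}]\label{lem:fit}
Run an admissible long-period schedule on any sequence of $n$-compatible MDPs,
with fixed $H\ge2$ and $\eps$. On events of probability tending to one,
$f_{t+1}=f_t+o(1)$ for all $t$, and the following hold for both actions and all
$t$ in the second half of any period $k$. The $o(1)$ terms are uniform, and
$f_t$ may be evaluated at $p_x$ or at any state with truncation $x$.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em,nosep]
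\item On a singleton, $f_t=Y_k+o(1)$.
\item On a triple, $f_t=\alpha+z\beta+o(1)$. Here $\alpha$ is the $d_t$-weighted
mean of $Y_k-z\beta$, and $\beta=\sum_{s<t}\phi_s\beta_s^\star$, where
$\beta_s^\star$ is the $d_s$-weighted least-squares slope of $Y_{k(s)}$ against
$z$. The weights satisfy $\phi_s\ge0$ and $\sum_s\phi_s\le1$. For each fixed
$\theta>0$ and all $t\ge\theta T$, $\sum_{s\ge t/2}\phi_s=1-o(1)$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof:} See Appendix~\ref{app:proofs}.

\subsection{Amplification and diagonalization}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\chi:=1/(1+4\varpi^2)$ and $\gamma_0:=\max\{9/10,\,1/(1+\chi)\}$. Steps 1
and 2 take the first $j-1$ digits and $r_1,\dots,r_j$ as given and design digit
$j$. Implied constants in $O(\cdot)$ depend only on $(\eps,\gamma)$.

\emph{Step 1 (one stage).}
Make each stage of digit $j$ consist entirely of singletons or entirely of
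triples, and make all initial states singletons. Take any sequence of
$n$-compatible MDPs and any realizations in the events of Lemma~\ref{lem:fit}.
The baseline
\[
v:=(1-\gamma)^{-1}\sum_{i<j}r_i\mathbf1\{\omega_i\text{ is not an anchor}\}
\in[0,1/20]
\]
is constant on clusters and invariant under both maps. At a noninitial state
with successor $x'$,
\begin{equation}\label{eq:label}
Y_k(x,a)-v=r_j\mathbf1\{z\ne0\}+\gamma\bigl(\widetilde V_k(x')-v\bigr).
\end{equation}
Define the eventual excess at the high points of stage $\ell$ by
\[
h_\ell:=\inf_{0<\theta<1}\ \liminf_{n\to\infty}\
\min\bigl\{\widetilde V_k(x)-v:\ \theta K\le k\le K,\
x=(1,\omega_{<j},(\ell,i,2))\bigr\}\ \ge-2 ,
\]
where the minimum also ranges over $\omega_{<j}$ and $i$. By \eqref{eq:maps},
action $a=i$ sends both $(\ell,i,1)$ and $(\ell,i,2)$ to high points of stage
$\ell-1$. Clipping caps the excess at $1-v\ge9/10$. For a singleton stage,
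Lemma~\ref{lem:fit}(i) therefore gives
\begin{equation}\label{eq:single}
h_\ell\ge\min\{9/10,\ r_j+\gamma h_{\ell-1}\}.
\end{equation}

Consider a triple of stage $\ell$, with weights $d(z)$ and labels $Y(z)$ for one
action at one step. Lemma~\ref{lem:product} gives $d(2)\le\varpi^2d(1)$ and
$d(1)+d(2)\le2\varpi^2d(0)/M_\ell$. The least-squares slope is the average of
the three pairwise slopes with weights $d(z)d(z')(z-z')^2$. Thus
$|\beta^\star|\le2$ and
\begin{equation}\label{eq:slope}
\beta^\star=\frac{d(1)\bigl(Y(1)-Y(0)\bigr)+2d(2)\bigl(Y(2)-Y(0)\bigr)}{d(1)+4d(2)}
+O(1/M_\ell).
\end{equation}
Likewise, the intercept in Lemma~\ref{lem:fit}(ii) is
$\alpha=Y_k(0)+O(1/M_\ell)$.

Let $a_\ell$ be the supremum over $\theta$ of the upper limit of
$\max|\widetilde V_k-v|$, taken over $k\ge\theta K$ and the anchors of stage
$\ell$. Both actions map this set of anchors to itself, so \eqref{eq:label}
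gives $a_\ell\le\gamma a_\ell+O(1/M_\ell)$. Hence $a_\ell=O(1/M_\ell)$. For
$k\ge\theta K$, both $Y_k(0)$ and $\alpha$ are therefore
$v+O(1/M_\ell)+o(1)$.

Now suppose that $h_{\ell-1}\ge0$ and take action $i$. For each $\theta>0$ and
$k\ge\theta K$, the labels $Y_k(1)$ and $Y_k(2)$ are at least
$v+r_j+\gamma h_{\ell-1}-o(1)$. The line overshoots because
\[
\frac{2d(1)+4d(2)}{d(1)+4d(2)}\ge1+\chi .
\]
By \eqref{eq:slope},
$2\beta_s^\star\ge(1+\chi)(r_j+\gamma h_{\ell-1})-O(1/M_\ell)-o(1)$ at all such
steps. Since $\theta$ is arbitrary, the average $\beta$ of
Lemma~\ref{lem:fit}(ii) obeys the same bound. The fitted value at the high point
is $\alpha+2\beta+o(1)$. For some $C_1=C_1(\eps,\gamma)\ge1$ we obtain
\begin{equation}\label{eq:triple}
h_\ell\ge\min\bigl\{9/10,\ (1+\chi)(r_j+\gamma h_{\ell-1})-C_1/M_\ell\bigr\}.
\end{equation}

\emph{Step 2 (one digit).}
Choose an integer $\ell_0\ge1/r_j$ with $2\gamma^{\ell_0}\le r_j$. Recall that
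$(1+\chi)\gamma>1$. We use three groups of stages.
\begin{itemize}[leftmargin=1.6em,itemsep=1pt]
\item Stages $1,\dots,\ell_0$ are singletons with $M_\ell=1$. By
\eqref{eq:single}, $h_{\ell_0}\ge r_j-2\gamma^{\ell_0}\ge0$.
\item Stages $\ell_0+1,\dots,2\ell_0$ are triples with $M_\ell=C_1/(\chi r_j)$.
By \eqref{eq:triple}, $h_\ell\ge\min\{9/10,h_{\ell-1}+r_j\}$, so
$h_{2\ell_0}\ge1/2$.
\item Stages $2\ell_0+1,\dots,\Lambda$ are triples with
$M_\ell=M:=2C_1/((1+\chi)\gamma-1)$. By \eqref{eq:triple}, all of them have
$h_\ell\ge1/2$.
\end{itemize}
Take $\Lambda$ so large that the last group carries at least half of the weight.
Its high points then have probability at least $1/(2M+4)$, which does not depend
on $j$.

Suppose that $\omega_j$ is one of these points and that $t$ lies in the second
half of a period $k\ge K/2$. At the initial state $(0,\omega)$,
Lemma~\ref{lem:fit}(i) gives action $1$ the value $1-\gamma+o(1)$ and action $2$
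a value of at least $\gamma/2-o(1)$. Since $\gamma>9/10$, the greedy policy
chooses action $2$ for large $n$. Such steps form a fraction $1/4-o(1)$ of the
run. The realizations were arbitrary in events of probability tending to one, so
\begin{equation}\label{eq:onescale}
\liminf_{n\to\infty}\Loss\ge\frac14\cdot\frac1{2M+4}\cdot\frac{1-\gamma}2=:2c_\star .
\end{equation}
This holds for every sequence of compatible MDPs, along every subsequence of the
schedule. Hence, for all large $n$, \emph{every} $n$-compatible MDP has
$\Loss\ge c_\star$ at index $n$.

\emph{Step 3 (all scales).}
Start with $r_1=(1-\gamma)^2/4$ and with the intervals $[0,1/3]$ and $[2/3,1]$
for the two values of the first coordinate. Suppose that $r_j$ is given and that
the truncations to $j-1$ digits have disjoint closed intervals. Build digit $j$
by Step 2, placing each base point in the interior of the interval of its parent.
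Choose $n_j$ larger than all earlier indices and so large that the conclusion of
Step 2 holds and the nominal positions are distinct and interior to their
parents' intervals. With $\Theta$ evaluated at $n_j$, surround these positions by
disjoint closed subintervals of positive length at most
$\min\{\Theta^{-2},2^{-j}\}$. Set $r_{j+1}:=\min\{r_j,\Theta^{-2}\}/2$.

The nested intervals define a homeomorphism from $\{0,1\}\times\Omega$ onto a
compact subset of $[0,1]$, on which rewards and transitions are continuous. The
resulting product MDP is $n_j$-compatible at scale $j$ for every $j$. Thus
$\Loss\ge c_\star$ at every index $n_j$. Lemma~\ref{lem:product} gives the
density bound $24\varpi$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Scope for implementations}

Any discounted task can be given a clock by truncating it after $H$ steps.
Theorem~\ref{thm:universal} then bounds the limiting infinite-horizon loss of
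$\AQ$ by $2\gamma^H$. This includes the MDPs of Theorem~\ref{thm:lower}, where
the loss $c_\star$ of $\AQo$ does not decrease with $H$.

Algorithm~\ref{alg:main} follows the template of \cite[Algorithm~1]{source},
with whole episodes, a prefilled buffer, a constant replay ratio, and zero
initial heads. It differs in its use of clipping. We clip targets and scores to
a single range, and we regress the raw output, because a clipped output has zero
gradient wherever it saturates. Predicted-successor labels are not covered.

The guarantees concern a uniformly random step rather than the last one. The
constant in Theorem~\ref{thm:bound} grows at least exponentially with $H$, and
exponential dependence is unavoidable for $\eps$-greedy exploration on general
MDPs \cite{dann}. Admissible ReLU networks operate in the regime in which hidden
layers move little \cite{daniely,chizat}. Theorem~\ref{thm:bound} applies beyond
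that regime, but there $\app_R$ must be controlled separately. We do not settle
clock-free deep $V$-learning, clock-free DQN with short periods, or a
single-head network that receives the clock as an input.

\subsection{Related work}\label{subsec:related}

\paragraph{Deep $V$-learning and fitted iteration.}
The algorithmic template, the label conventions, and routing by the clock come
from \cite{source}. Its consistency theorem belongs to the tradition of fitted
value iteration \cite{munos}, as does the analysis of DQN in \cite{fan}. These
results use fresh samples, a regression oracle, and conditions on Bellman images
and coverage. Recent work allows mixing samples while keeping closure and
concentrability \cite{halgryn}, or treats fitted $Q$-iteration on adaptive data
\cite{haussmann}. These analyses give statistical rates under their hypotheses.
Theorem~\ref{thm:universal} gives no rate, and it removes both the hypotheses
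and the oracle.

\paragraph{Gradient-based neural $Q$-learning.}
The analyses in \cite{cai,xugu} use a fixed sampling policy and a condition that
relates it to greedy policies. The analysis of $\eps$-greedy DQN in \cite{zhang}
is local, around a network that represents $Q^\star$. Ramaswamy and
H\"ullermeier \cite{ramaswamy} characterize the limit points of bounded
iterates, and Sirignano and Spiliopoulos \cite{sirignano} study the wide limit
on finite state spaces. In supervised learning, consistency of networks trained
by gradient descent is known \cite{ji}. Inequality~\eqref{eq:regret} is the
usual regret bound for online gradient descent \cite{zinkevich}.

\paragraph{Clocks and target networks.}
The idea that separate estimates for each horizon stabilize bootstrapping is
that of fixed-horizon TD learning \cite{deasis}. Target networks with truncation
stabilize linear $Q$-learning up to a Bellman approximation error \cite{chen}.
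Che et al.\ \cite{che} show that target networks and overparameterization
together stabilize off-policy bootstrapping when the features can interpolate a
finite set of inputs. Theorem~\ref{thm:density} gives a corresponding result on
infinite spaces with transition densities. Theorem~\ref{thm:lower} shows that it
fails for deterministic dynamics.

\paragraph{Counterexamples.}
Overshoot of a fitted line drives the example of Tsitsiklis and Van Roy
\cite{tvr}, and overestimation through the maximum goes back to \cite{thrun}.
See also \cite{baird,wangueda}. Those examples fix the approximator. Ours has to
defeat a sequence of networks that can approximate $Q^\star$ arbitrarily well.
Assigning one scale to each member of a subsequence is a device familiar from
slow-rate lower bounds \cite{devroye}. Here all scales act on the same
probability mass, which is why the loss does not vanish.

\section{Conclusion}

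With one head per level, deep $V$-learning and DQN converge on every
finite-horizon MDP in our model under FIFO replay, interleaved SGD, and online
$\eps$-greedy exploration. Slow buffer turnover makes the acting and target
networks about as accurate as a typical iterate, and the clock lets this
accuracy pass from each level to the next. Without a clock, transition densities
make the Bellman targets relatively compact, which suffices for DQN with long
target periods. With neither a clock nor densities, no admissible long-period
schedule is consistent on all MDPs when the discount is close to one.

\appendix
\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:relu}]
An $m\times m'$ standard Gaussian matrix has operator norm at most
$\sqrt m+\sqrt{m'}+u$ with probability at least $1-e^{-u^2/2}$ \cite{davidson}.
For $m\ge d+1$, this gives $\Prob(\mathcal E)\ge1-Le^{-m/2}$.

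(i) As long as all layers have operator norm at most $6\sqrt m$, the trunk is
bounded by $G$ and is $G$-Lipschitz, so the proof of Lemma~\ref{lem:norm}
applies. Backpropagation bounds the norm of $\nabla_{\mathbf W_l}f_t$ by
$C|w_t|/\sqrt m$. One step therefore moves $\mathbf W_l$ by at most
$C\eta\Theta/\sqrt m$. The total movement is at most
$C\Theta^2/\sqrt m\le\sqrt m$ for large $n$, which preserves the norm bound by
induction. Finally, moving the layers by $u$ in operator norm moves the trunk by
at most $Cu/\sqrt m$.

(ii) Put $\tilde p:=(p,1)$. The arc-cosine formula \cite{chosaul} gives
\[
\kk_l(p,p')=|\tilde p||\tilde p'|\,
\Upsilon\Bigl(\frac{\kk_{l-1}(p,p')}{|\tilde p||\tilde p'|}\Bigr),\qquad
\Upsilon(u):=\frac{\sqrt{1-u^2}+(\pi-\arccos u)u}{\pi},
\]
and $\kk_l(p,p)=|\tilde p|^2$. We have $\Upsilon(0)>0$, $\Upsilon'(0)=1/2$, and
$\Upsilon''(u)=\pi^{-1}(1-u^2)^{-1/2}$. Thus $\Upsilon(u)-u/2$ has nonnegative
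Taylor coefficients. By the Schur product theorem, $\kk_l-\kk_{l-1}/2$ is
positive semidefinite, which proves the first claim.

Given layer $l-1$, the Gram matrix of $\psi^{(l)}(p)$ and $\psi^{(l)}(p')$ is an
average of $m$ independent terms. Suppose that the previous Gram matrix has its
diagonal in $[1/2,2(d+1)]$. Then these terms have bounded variance. Their mean
is a Lipschitz function of the previous Gram matrix, since $|\Upsilon'|\le1$.
Chebyshev's inequality and induction on $l$ show that the error is of order
$m^{-1/2}$ in probability, uniformly in the pair. Now use
$m^{-1/2}=o(\Theta^{-2})$.

(iii) It suffices to treat one head, on which $\nu$ is a finite measure on
positions. Let $\mathsf K$ be the integral operator of $\kk_L$ on $L^2(\nu)$. If
$\mathsf K\varphi=0$, then (ii) gives
$\int\relu(\ip{b}{\tilde p})\varphi\,d\nu=0$ for almost every $b\in\R^{d+1}$,
and hence for every $b$ by continuity. These ReLU functions span a dense
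subspace of $C([0,1]^d)$ \cite{leshno}, so $\varphi=0$. Being self-adjoint and
injective, $\mathsf K$ has dense range. Therefore, for each $\delta>0$,
$\mathcal C$ has a finite $\delta$-net of functions $\mathsf K\varphi$.

For each of these functions take $u:=\int\varphi\psi_0\,d\nu$. On $\mathcal E$
we have $|u|\le G\|\varphi\|$. By (ii) and bounded convergence,
$\E[\mathbf1_{\mathcal E}\|\ip{u}{\psi_0}-\mathsf K\varphi\|^2]\to0$. By (i),
$|\psi_t-\psi_0|\le C\Theta^2/m\to0$ for all $t$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Here the constants $c,C>0$ may depend on everything fixed in
Section~\ref{subsec:fit} and on $(H,\eps,L)$. They do not depend on $n$ or on
the compatible MDP. Fix an action, omit it from the notation, and let $w_t$ be
its head. Put $\tau:=\eta U\to\infty$. By \eqref{eq:coverage}, and because one
of the $B$ episodes is replaced every $g$ steps,
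\begin{equation}\label{eq:weights}
c\le d_t(x)\le1,\qquad |d_t(x)-d_s(x)|\le|t-s|/U+1/B .
\end{equation}

\emph{Step 1 (sampling noise and trunk drift).}
Condition on an initialization in $\mathcal E$. Lemmas~\ref{lem:norm}
and~\ref{lem:relu}(i) give $|f_{t+1}-f_t|\le C\eta\sqrt\Theta\to0$. Put
$\psi_x:=\psi_0(p_x)$ and define $\bar w_0=0$,
\[
\bar w_{t+1}=\bar w_t-\eta\bar D_t(\bar w_t),\qquad
\bar D_t(w):=\sum_{x\in X}d_t(x)\bigl(\ip{w}{\psi_x}-Y_{k(t)}(x)\bigr)\psi_x .
\]
All networks are $C\sqrt\Theta$-Lipschitz, and
$|\psi_t-\psi_0|\le C\Theta^2/m$. Compatibility therefore gives
$|D_t-\bar D_t(w_t)|\le C(\Theta^{-3/2}+\Theta^{5/2}/m)$. Put
$\Sigma_t:=\sum_xd_t(x)\psi_x\psi_x^\top$ and
$\zeta_t:=\widehat D_t-\E[\widehat D_t\mid\Fcal_t]$. Then
\[
w_{t+1}-\bar w_{t+1}=(I-\eta\Sigma_t)(w_t-\bar w_t)
-\eta\zeta_t-\eta\bigl(\xi_t+D_t-\bar D_t(w_t)\bigr).
\]
The matrix $I-\eta\Sigma_t$ is $\Fcal_t$-measurable and has norm at most one. By
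Lemma~\ref{lem:bias}, the expected sum of the norms of the last term is at most
\[
C\bigl(\Theta^{3/2}B^{-1/3}+\Theta^{-1/2}+\Theta^{7/2}/m\bigr)\longrightarrow0 .
\]
The noise contributes the solution of $S_{t+1}=(I-\eta\Sigma_t)S_t-\eta\zeta_t$
with $S_0=0$. The process $|S_t|^2+C\eta^2\Theta(T-t)$ is a nonnegative
supermartingale that starts at $C\eta\Theta^2\to0$. Its maximal inequality now
gives $\max_t|w_t-\bar w_t|\to0$ in probability. It suffices to prove (i) and
(ii) for $\bar f_t(x):=\ip{\bar w_t}{\psi_x}$.

\emph{Step 2 (values, slopes, and curvatures).}
Let $\Phi_0(p):=(p,1)$ and $\Phi_l(p):=\sqrt2\relu(u_p)\in L^2$, where $u$ is
Gaussian with covariance $\kk_{l-1}$. Thus $\Phi_l$ is a Lipschitz feature map
for $\kk_l$. We claim that, for small $\delta$,
\begin{equation}\label{eq:second}
\|\Phi_l(p)-2\Phi_l(p+\delta)+\Phi_l(p+2\delta)\|_{L^2}^2\le C\delta^3 .
\end{equation}
This is trivial for $l=0$. For the inductive step, put $u:=u_{p+\delta}$ and
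$v:=u_{p+2\delta}-u$. By induction, $\E(u_p-u+v)^2\le C\delta^3$. Moreover,
\[
\relu(u+v)-2\relu(u)+\relu(u-v)=(|v|-|u|)_+ .
\]
Write $v=bu+v'$, where $|b|\le C\delta\le1/2$ and $v'$ is Gaussian, independent
of $u$, with variance at most $C\delta^2$. If $|u|\le|v|$, then
$|u|\le|v|\le2|v'|$. Since $u$ has variance at least one,
$\E(|v|-|u|)_+^2\le C\E|v'|^3\le C\delta^3$. This proves \eqref{eq:second}.

Represent $\Phi_1(p)$ as $\sqrt2\relu(b_1p+b_2)$ with $(b_1,b_2)$ standard
Gaussian. Its $L^2$ derivative is
$\Phi_1'(p)=\sqrt2\,b_1\mathbf1\{b_1p+b_2>0\}$. The vectors $\Phi_1(p_\Gamma)$
and $\Phi_1'(p_\Gamma)$ are linearly independent. Indeed, a combination of them
is piecewise linear in $(b_1,b_2)$. Across the line $b_1p_\Gamma+b_2=0$, its
linear piece changes by the corresponding combination of $b_1p_\Gamma+b_2$ and
$b_1$, and these two forms are independent.

Now define
\[
v^\alpha_\Gamma:=\psi_0(p_\Gamma),\qquad
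v^\beta_\Gamma:=\psi_0(p_\Gamma+\delta_\Gamma)-\psi_0(p_\Gamma),\qquad
v^\varphi_\Gamma:=\psi_0(p_\Gamma+2\delta_\Gamma)-2\psi_0(p_\Gamma+\delta_\Gamma)+\psi_0(p_\Gamma),
\]
the last two for triples only. By Lemma~\ref{lem:relu}(ii), with probability
tending to one their inner products are within $C\Theta^{-2}$ of those computed
from $\kk_L$, and $\kk_L$ dominates $2^{1-L}\kk_1$. The choice of exponents
gives $\Theta\delta_\Gamma^2\to\infty$ and $\Theta\delta_\Gamma^3\to0$.
Consequently, for large $n$ the Gram matrix of the vectors $v^\alpha_\Gamma$ and
$v^\beta_\Gamma/\delta_\Gamma$ has spectrum in $[c,C]$, and
$|v^\varphi_\Gamma|^2=o(1/\Theta)$.

\emph{Step 3 (decoupling).}
Write a function on $X$ as $\alpha_\Gamma$ on a singleton and as
$\alpha_\Gamma+z\beta_\Gamma+\mathbf1\{z=2\}\varphi_\Gamma$ on a triple. Let
$\mathbf c_t$ be the coefficient vector of $\bar f_t$. Let $\bar\Lcal_t$ be the
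loss $\frac12\sum_xd_t(x)(f(x)-Y_{k(t)}(x))^2$ as a function of the
coefficients. Then
\[
\mathbf c_{t+1}=\mathbf c_t-\eta\,\mathbf G\nabla\bar\Lcal_t(\mathbf c_t),
\]
where $\mathbf G$ is the Gram matrix of all the vectors in Step 2. Orthogonalize
these vectors by blocks. Take first all $v^\alpha$, then the $v^\beta_\Gamma$
one at a time in decreasing order of $\delta_\Gamma$, and last all $v^\varphi$.
Successive scales have ratios tending to zero, because the exponents are
distinct. By Step 2,
\[
\mathbf G=\mathbf L\diag\bigl(\mathbf G_\alpha,(\lambda_\Gamma)_\Gamma,
\mathbf G_\varphi\bigr)\mathbf L^\top,\qquad \mathbf L=I+o(1),
\]
where $\mathbf G_\alpha$ has spectrum in $[c,C]$,
$c\delta_\Gamma^2\le\lambda_\Gamma\le C\delta_\Gamma^2$, and $\mathbf G_\varphi$
has norm $o(1/\Theta)$.

Put $(\alpha_t,\beta_t,\varphi_t):=\mathbf L^{-1}\mathbf c_t$ and
$\mm:=1+\max_{t\le T}|\mathbf L^{-1}\mathbf c_t|$. These coordinates start at
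zero. They follow gradient descent on $\bar\Lcal_t$ with the block-diagonal
preconditioner above, up to an error $o(\mm)$ in the gradient. The gradient is
$O(\mm)$, so $|\varphi_t|=o(\mm)$ for all $t\le T$.

Let $\alpha^\star_{\Gamma,t}$ be the $d_t$-weighted mean of
$Y_{k(t)}-z\beta_{\Gamma,t}$ on $\Gamma$, with no slope term on a singleton. Let
$\mathbf D_t$ be the diagonal matrix of cluster masses. For a triple, let
$\mathsf s_{\Gamma,t}:=\sum_zd_t(z)(z-\bar z)^2\in[c,C]$, where $\bar z$ is the
weighted mean of $z$. Direct differentiation gives
\begin{align}
\alpha_{t+1}&=\alpha_t-\eta\mathbf G_\alpha
\bigl[\mathbf D_t(\alpha_t-\alpha_t^\star)+o(\mm)\bigr],\label{eq:alpha}\\
\beta_{\Gamma,t+1}&=\beta_{\Gamma,t}-\eta\lambda_\Gamma
\bigl[\mathsf s_{\Gamma,t}(\beta_{\Gamma,t}-\beta^\star_{\Gamma,t})
+O(|\alpha_t-\alpha_t^\star|)+o(\mm)\bigr].\label{eq:beta}
\end{align}

\emph{Step 4 (solving the recursions).}
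The matrices $I-\eta\mathbf G_\alpha\mathbf D_t$ contract the norm
$|\mathbf G_\alpha^{-1/2}\cdot|$ by the factor $1-c\eta$. For $s\le t$ in one
period, \eqref{eq:weights} and $\lambda_\Gamma\to0$ give
$|\alpha_s^\star-\alpha_t^\star|\le o(\mm)(1+\eta(t-s))$. Subtract the fixed
vector $\alpha_t^\star$ in \eqref{eq:alpha} and iterate from the start of the
period. This yields
\begin{equation}\label{eq:transient}
|\alpha_t-\alpha_t^\star|\le C\mm\,e^{-c\eta(t-k(t)U)}+o(\mm).
\end{equation}
Fix a triple and omit $\Gamma$. Solving \eqref{eq:beta} gives
\begin{equation}\label{eq:average}
\beta_t=\sum_{s<t}\phi_s\beta_s^\star+o(\mm),\qquad
\phi_s:=\eta\lambda\mathsf s_s\prod_{s<s'<t}(1-\eta\lambda\mathsf s_{s'}).
\end{equation}
To check the error term, note that the exponential in \eqref{eq:transient}
contributes at most $C\lambda\mm$ in each period. This contribution is damped by
$e^{-c\lambda\tau}$ over each later complete period. The total is at most
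$C\mm(\lambda+1/\tau)=o(\mm)$. The weights $\phi_s$ are nonnegative and sum to
at most one. For $t\ge\theta T$, those with $s\ge t/2$ sum to at least
$1-e^{-c\theta\lambda\Theta}=1-o(1)$.

It remains to bound $\mm$. A least-squares slope is an average of pairwise
slopes, so $|\beta_s^\star|\le2$. By \eqref{eq:average}, $|\beta_t|$ and
$|\alpha_t^\star|$ are at most $C+o(\mm)$. The contraction in \eqref{eq:alpha}
gives the same bound for $|\alpha_t|$. Hence $\mm\le C+o(\mm)$, so $\mm=O(1)$
and $\mathbf c_t=(\alpha_t,\beta_t,\varphi_t)+o(1)$. In the second half of a
period, the exponential in \eqref{eq:transient} is at most $e^{-c\tau/2}\to0$.
Claims (i) and (ii) follow from \eqref{eq:transient} and \eqref{eq:average}.
\end{proof}

\end{document}
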